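\documentclass[a4paper,oneside]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=2cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\mPPA}{\mathsf{mPPA}}

\begin{document}

\title{Metastability of the proximal point algorithm with multi-parameters\\
in uniformly smooth Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the iteration $z_{n+1}=\lambda_nu+\gamma_nz_n+\delta_n\J_{c_n}z_n+e_n$, for which Bruno Dinis and Pedro Pinto computed a rate of metastability in Hilbert spaces. We prove strong convergence, with an explicit primitive recursive rate of metastability, for $m$-accretive operators in every uniformly smooth Banach space. The norm need not be strictly convex, the parameters may oscillate, and $\delta_n$ and $c_n$ may both tend to zero. It is enough that $\sum\lambda_n=\infty$ and that $\lambda_n=o(\delta_n\min\{c_n,1\}^2)$ holds in an averaged sense. When $(c_n)$ is bounded away from zero, these two conditions are also necessary. In a space that is not uniformly smooth there is no uniform rate. The proof replaces asymptotic regularity by a comparison of the iteration with a second, much smaller orbit.
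\end{abstract}

\section{Introduction}

Convex minimization problems and the stationary states of many evolution equations lead to an inclusion $0\in Tx$, where $T$ is monotone or, more generally, accretive. The proximal point algorithm approaches a solution by successive applications of the resolvents $\J_c=(I+cT)^{-1}$. In Hilbert spaces Ralph Rockafellar \cite{Roc} proved its weak convergence, and Osman G\"uler \cite{Gul} showed that convergence in norm can fail. One remedy, going back to Benjamin Halpern \cite{Hal}, is to pull each iterate towards an anchor $u$. Combining the anchor with a relaxation, Yonghong Yao and Muhammad Aslam Noor \cite{YN} considered
\begin{equation}\tag{$\mPPA$}\label{PPA}
z_{n+1}=\lambda_nu+\gamma_nz_n+\delta_n\J_{c_n}z_n+e_n,
\end{equation}
where $(e_n)$ is a sequence of errors. We allow any $\lambda_n,\gamma_n\geq0$ and $\delta_n,c_n>0$ with $\lambda_n+\gamma_n+\delta_n=1$.

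Bruno Dinis and Pedro Pinto \cite{DP1} extracted from Yao and Noor's convergence proof a rate of metastability in the sense of Terence Tao \cite{Tao}. This is a functional $\phi$ with
\begin{equation}\tag{$\star$}\label{star}
\forall k\in\N\,\forall f:\N\to\N\,\exists n\leq\phi(k,f)\,\forall i,j\in[n,n+f(n)]\left(\norm{z_i-z_j}\leq\frac1{k+1}\right).
\end{equation}
Their theorem concerns Hilbert spaces. Besides $\lambda_n\to0$ and $\sum\lambda_n=\infty$, it requires that $\inf c_n>0$, that $c_{n+1}-c_n\to0$, and that $(\gamma_n)$ stay away from $0$ and $1$. Fenghui Wang and Huanhuan Cui \cite{WC} replaced the last two conditions by $\liminf\delta_n>0$, and Dinis and Pinto \cite{DP2} found a rate for that theorem too. Rates for a related scheme with one nonexpansive map, again in Hilbert spaces, were recently given in \cite{DL}.

In Banach spaces, the results known to us either restrict the variation of the parameters (see \cite{Xu,Suz,FL}) or assume uniform convexity. The closest one is due to Koji Aoyama and Masashi Toyoda \cite{AT}, who treat $\gamma_n=0$ and $\inf c_n>0$ in uniformly convex spaces with a uniformly G\^ateaux differentiable norm. Ulrich Kohlenbach \cite{Koh20} made it quantitative in spaces that are both uniformly convex and uniformly smooth, the class for which rates for the curve $t\mapsto\J_tu$ were obtained in \cite{KS,Sip}.

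In this paper we need neither kind of assumption. Put
\[
\kappa_n:=\delta_n\min\{c_n,1\}^2
\]
and consider the following conditions.
\begin{enumerate}[($C_1$)]
\item $\sum_n\lambda_n=\infty$.
\item For every $\varepsilon>0$ there is $n_0$ such that $\sum_{i=m}^{n-1}\lambda_i\leq\varepsilon\bigl(1+\sum_{i=m}^{n-1}\kappa_i\bigr)$ whenever $n>m\geq n_0$.
\item $\bar e_n:=\sum_{i<n}\norm{e_i}\prod_{i<j<n}(1-\lambda_j)$ tends to $0$.
\end{enumerate}
Condition $(C_2)$ holds if $\lambda_n=o(\kappa_n)$. Given $(C_1)$, condition $(C_3)$ holds if $\sum\norm{e_n}<\infty$ or $\norm{e_n}=o(\lambda_n)$.

Our main result, Theorem~\ref{main}, shows that under $(C_1)$--$(C_3)$ the iteration \eqref{PPA} converges strongly in every uniformly smooth Banach space, and gives an explicit $\phi$ satisfying \eqref{star}. It covers the hypotheses of both \cite{DP1} and \cite{DP2}. To our knowledge the convergence statement is itself new. The rate also has a simpler form: in \cite{DP1,DP2} the number of iterations of $f$ depends on earlier values of $f$, whereas here it is fixed in advance. We further prove that $(C_1)$ and $(C_2)$ are necessary when $\inf c_n>0$ (Proposition~\ref{necpar}), and that uniform smoothness is necessary for a uniform rate (Proposition~\ref{necspace}).

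The main difficulty comes from the term $\gamma_nz_n$. Without strict convexity the zeros of $T$ need not form a convex set, so averaging two approximate zeros can give a point that is far from being one. We therefore do not start by showing that $z_n$ is an approximate zero. Instead, we run a second orbit very close to the prospective limit, and obtain from it an approximate zero in nearly the same direction as $z_n$, as measured by norming functionals (Lemma~\ref{sphere}).

Section~\ref{prelim} fixes the notation and outlines the argument. Section~\ref{tools} develops the tools that take the place of Hilbert space geometry. In Section~\ref{quant} we prove a conditional rate of convergence, then the main theorem, and then the two necessity results. Section~\ref{final} discusses the limits of the result.

\section{Preliminaries}\label{prelim}

Let $X\neq\{0\}$ be a real Banach space. An operator $T\subseteq X\times X$ is \emph{accretive} if
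\begin{equation}\label{accr}
\norm{x-x'}\leq\norm{x-x'+t(a-a')}\qquad\text{for all }(x,a),(x',a')\in T\text{ and }t>0.
\end{equation}
It is \emph{$m$-accretive} if, in addition, $I+cT$ is onto for every $c>0$. In a Hilbert space these are the maximal monotone operators. Throughout, $T$ is $m$-accretive and $S:=T^{-1}(0)$ is nonempty. Each resolvent $\J_c:X\to X$ is nonexpansive, has fixed point set $S$, and satisfies $(x-\J_cx)/c\in T(\J_cx)$. We use three standard inequalities.

\begin{lemma}\label{basic}
Let $x,v\in X$, $c,t>0$ and $(w,b)\in T$. Then
\begin{enumerate}[$(i)$]
\item $\norm{\J_cx-w}\leq\norm{x-w}+c\norm b$;
\item $(c+t)\norm{\J_cx-\J_tv}\leq t\norm{x-\J_tv}+c\norm{\J_cx-v}$;
\item if $0\in S$, then $\norm{x+\J_cx}\geq2\norm{\J_cx}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part $(i)$ follows from $w=\J_c(w+cb)$. Applied to $\J_cx$ and $\J_tv$ with the parameter $ct/(c+t)$, inequality \eqref{accr} bounds their distance by $\norm{t(x-\J_tv)+c(\J_cx-v)}/(c+t)$. This gives $(ii)$. For $(iii)$, apply \eqref{accr} to $\J_cx$ and $0$ with the parameter $c/2$.
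\end{proof}

The space $X$ is \emph{uniformly smooth} if there is a \emph{modulus} $\tau:(0,1]\to(0,1]$ such that
\begin{equation}\label{S1}
\norm v\leq\tau(\varepsilon)\norm x\quad\to\quad\norm{x+v}+\norm{x-v}\leq2\norm x+\varepsilon\norm v.
\end{equation}
We may and do assume that $\tau$ has rational values and that $\tau(\varepsilon)\leq\varepsilon$. The function $t\mapsto\norm{tx+v}+\norm{tx-v}$ is even and convex, hence nondecreasing for $t\geq0$. Therefore
\begin{equation}\label{S2}
\norm x\leq r\ \wedge\ \norm v\leq\tau(\varepsilon)r\quad\to\quad\norm{x+v}+\norm{x-v}\leq(2+\varepsilon\tau(\varepsilon))r.
\end{equation}
A \emph{norming functional} of $x$ is a $g\in X^*$ with $\norm g=1$ and $g(x)=\norm x$. The next theorem, due to Simeon Reich, serves only to identify the limit.

\begin{theorem}[\cite{Rei}]\label{reich}
If $X$ is uniformly smooth, then for each $u\in X$ the limit $u_\infty:=\lim_{t\to\infty}\J_tu$ exists in norm and belongs to $S$.
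\end{theorem}

The map $u\mapsto u_\infty$ is the sunny nonexpansive retraction onto $S$. In a Hilbert space it is the metric projection.

We will freely translate and rescale. For $p\in X$ and $D>0$, the change of variable $x\mapsto(x-p)/D$ turns \eqref{PPA} into the same iteration for the operator $\{((x-p)/D,a/D):(x,a)\in T\}$, with the same parameters and with errors $e_n/D$.

\subsection{A result by Dinis and Pinto}

The conditions of Yao and Noor are the following.
\begin{enumerate}[($H_1$)]
\item $\lambda_n\to0$.
\item $\sum\lambda_n=\infty$.
\item $0<\liminf\gamma_n\leq\limsup\gamma_n<1$.
\item $\inf c_n>0$.
\item $c_{n+1}-c_n\to0$.
\item $\sum\norm{e_n}<\infty$.
\end{enumerate}

\begin{theorem}[\cite{DP1}]\label{DP}
Let $X$ be a Hilbert space, let $\lambda_n,\gamma_n,\delta_n\in(0,1)$, and assume $(H_1)$--$(H_6)$. Then \eqref{star} holds for an explicit primitive recursive $\phi$. It depends only on moduli for these conditions, on a majorant of $(c_n)$, and on bounds for $\norm u$, $\sum\norm{e_n}$ and the distances from $u$ and $z_0$ to a zero of $T$.
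\end{theorem}

That proof obtains asymptotic regularity from a lemma of Tomonari Suzuki, which is where $(H_3)$ and $(H_5)$ enter, and then uses approximate metric projections. Ours has the following steps.
\begin{enumerate}[(1)]
\item \underline{Choice of a centre.} We find $s$, and $t$ much larger than $s$, such that $\J_su$ is close to $p:=\J_tu$. Subtracting a small constant from $T$ makes $p$ an exact zero.
\item \underline{Blocks.} Consider a block of indices on which $\sum\kappa_i$ is large and $\sum\lambda_i$ is small. Either the distance to $p$ drops by a definite amount, or the iteration stays near a sphere around $p$.
\item \underline{The small orbit.} In the second case we find an approximate zero $w$ such that $w-p$ is almost normed by the norming functional $g$ of $z_n-p$. It follows that $g(u-p)$ has a small upper bound.
\item \underline{Conclusion.} An induction combines the two cases into a bound on $\norm{z_n-p}$.
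\end{enumerate}
The reduction of an anchored iteration to the resolvent curve is classical \cite{Rei,ST}. The alternative in step (2) plays the role of the case distinction in \cite{Mai,WC}.

\section{Avoiding uniform convexity}\label{tools}

By an \emph{orbit} with parameters $\delta_i\in(0,1]$ and $c_i>0$, for $i<n$, we mean points $x_0,\dots,x_n$ such that
\[
x_{i+1}=(1-\delta_i)x_i+\delta_iy_i,\qquad y_i:=\J_{c_i}x_i.
\]
The value $n=0$ is allowed. For a second orbit $(x'_i)$ with the same parameters we write $y'_i:=\J_{c_i}x'_i$. The distance $\norm{x_i-x'_i}$ is nonincreasing in $i$.

\subsection{Comparison of two orbits}

The next lemma holds in every Banach space. It rests on Lemma~\ref{basic}$(ii)$, the recursion behind the generation theorems of \cite{CL,Kob}. Its proof was suggested by the work \cite{BB,CSV} on the Krasnosel'ski\u{\i}--Mann iteration, and in particular by the reading in \cite{CSV} of a similar recursion as a pursuit between two random walkers. The sum of squared step sizes is familiar from the Hilbert space estimate of Ha\"im Br\'ezis and Pierre-Louis Lions \cite{BL}.

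\begin{lemma}\label{comparison}
Let $\zeta\in(0,\frac12]$, $s>0$ and $d,D\geq0$. Let $(x_i)_{i\leq n}$ and $(x'_i)_{i\leq n}$ be orbits with the same parameters, with $c_i\leq s$ for $i<n$. Put $c_n:=s$ and $y'_n:=\J_sx'_n$. Assume that
\begin{equation}\label{comphyp}
\norm{y_i-x'_{i+1}}\leq d\quad(i<n),\qquad\norm{x_0-y'_j}\leq d+D\quad(j\leq n),
\end{equation}
and that one of the following holds:
\begin{enumerate}[$(a)$]
\item $\sum_{i<n}\delta_ic_i^2\geq(s/\zeta)^2$;
\item $\norm{x_0-x'_0}\leq d$, and some $b\in Tx'_0$ satisfies $\norm b\leq\zeta D/(2s)$.
\end{enumerate}
Then $\norm{x_n-\J_sx'_n}\leq d+4\zeta D$.
\end{lemma}

\begin{proof}
Put $\theta:=\zeta/s$, so that $\theta c_i\leq\zeta$. Let $\pi_0:=\frac12$ in case $(a)$ and $\pi_0:=1-\zeta$ in case $(b)$, and define
\[
\pi_{i+1}:=\min\{1-\zeta,\ \pi_i(1+\delta_i\theta^2c_i^2)\}.
\]
In case $(a)$ we have $\prod_{i<n}(1+\delta_i\theta^2c_i^2)\geq2$. Hence $\pi_n=1-\zeta$ in both cases. Starting from $q_0:=1$, define the positive numbers
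\[
Q_i:=\frac{q_i}{1+\theta c_i},\qquad q_{i+1}:=(1-\delta_i)q_i+\delta_iQ_i,\qquad p_i:=\frac{\pi_i}{q_i},\qquad P_i:=\frac{p_i}{1-\theta c_i}.
\]
Note that $Q_i\leq q_i\leq1$ and $q_{i+1}\leq q_i$. A computation gives
\[
\bigl((1-\delta_i)p_i+\delta_iP_i\bigr)q_{i+1}=\pi_i\left(1+\frac{\delta_i(2-\delta_i)\theta^2c_i^2}{1-\theta^2c_i^2}\right)\geq\pi_{i+1}.
\]
Consequently,
\begin{equation}\label{pq}
p_{i+1}\leq(1-\delta_i)p_i+\delta_iP_i,\qquad\text{and also}\qquad P_iq_{i+1}\leq\frac{\pi_i}{1-\theta c_i}\leq1.
\end{equation}
Let $F(t):=d+2D(1-t)$, an affine nonincreasing function. We claim that
\begin{align}
\norm{x_i-y'_j}&\leq F(p_iQ_j)&&(0\leq i\leq j\leq n),\label{c1}\\
\norm{y_i-x'_j}&\leq F(P_iq_j)&&(0\leq i<j\leq n),\label{c2}\\
\norm{y_i-y'_j}&\leq F(P_iQ_j)&&(0\leq i<j\leq n).\label{c3}
\end{align}

We first check \eqref{c1} for $i=0$. In case $(a)$ it follows from \eqref{comphyp}, since $p_0Q_j\leq\frac12$. In case $(b)$ put $t_j:=c_j+\sum_{i<j}\delta_ic_i$. By Lemma~\ref{basic}$(i)$ and induction, $\norm{y'_j-x'_0}\leq t_j\norm b\leq D\theta t_j/2$. Moreover,
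\[
\frac{q_i}{q_{i+1}}=1+\frac{\delta_i\theta c_i}{1+(1-\delta_i)\theta c_i}\geq1+\frac{\delta_i\theta c_i}2.
\]
Thus $1/Q_j\geq1+\theta t_j/2$, which implies $2(1-Q_j)\geq\min\{1,\theta t_j/2\}$. Together with \eqref{comphyp} this gives
\[
\norm{x_0-y'_j}\leq d+D\min\{1,\theta t_j/2\}\leq F(Q_j)\leq F(p_0Q_j).
\]

Now fix $i<n$ and assume \eqref{c1} for this $i$ and all $j\geq i$. We prove \eqref{c2} and \eqref{c3} by induction on $j$. For $j=i+1$, inequality \eqref{c2} follows from \eqref{comphyp} and \eqref{pq}. Suppose that \eqref{c2} holds for $j$. Lemma~\ref{basic}$(ii)$ yields
\[
(c_i+c_j)\norm{y_i-y'_j}\leq c_jF(p_iQ_j)+c_iF(P_iq_j)=(c_i+c_j)F(P_iQ_j),
\]
where the equality holds because $c_j(1-\theta c_i)+c_i(1+\theta c_j)=c_i+c_j$. This is \eqref{c3} for $j$. If $j<n$, averaging \eqref{c2} and \eqref{c3} with weights $1-\delta_j$ and $\delta_j$ gives \eqref{c2} for $j+1$.

Averaging \eqref{c1} and \eqref{c3} with weights $1-\delta_i$ and $\delta_i$, and using \eqref{pq}, we obtain \eqref{c1} for $i+1$ and all $j\geq i+1$. The claim follows by induction on $i$. Finally, $p_nQ_n=(1-\zeta)/(1+\zeta)\geq1-2\zeta$, so \eqref{c1} with $i=j=n$ proves the lemma.
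\end{proof}

\subsection{Orbits near a sphere}

In the rest of this section $X$ is uniformly smooth with modulus $\tau$. If the two orbits coincide and $\delta_i<1$, the first hypothesis in \eqref{comphyp} already asks for a bound on $\norm{x_i-y_i}$, which we do not have. When the second orbit is very small, however, smoothness supplies this hypothesis with $d$ close to its least possible value.

\begin{lemma}\label{sphere}
Assume $0\in S$. Let $\zeta\in(0,\frac12]$, $h:=\tau(\zeta^2)$ and $r,s>0$. Let $(x_i)_{i\leq n}$ be an orbit, with arbitrary parameters, such that
\[
\norm{x_0}\leq r,\qquad\norm{y_i}\geq\Bigl(1-\frac{\zeta^2h}2\Bigr)r\quad(i<n),\qquad\sum_{i<n}\delta_ic_i^2\geq(s/\zeta)^2.
\]
Then there is $v\in X$ with $\norm v\leq hr$ and $\norm{x_n-\J_sv}\leq(1-h+14\zeta h)r$.
\end{lemma}

\begin{proof}
Since $0\in S$, all $x_i$ and $y_i$ have norm at most $r$. Put $\Delta:=2\zeta^2hr\leq\zeta hr$. We first show that
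\begin{equation}\label{swap}
\bigl|\norm{x_i-v}-\norm{y_i-v}\bigr|\leq\Delta\qquad\text{whenever }i<n\text{ and }\norm v\leq hr.
\end{equation}
By Lemma~\ref{basic}$(iii)$ we have $\norm{x_i+y_i}\geq(2-\zeta^2h)r$. Hence \eqref{S2} gives
\[
\norm{y_i-v}\leq(2+\zeta^2h)r-\norm{y_i+v}\leq(2+\zeta^2h)r-\norm{x_i+y_i}+\norm{x_i-v}\leq\norm{x_i-v}+\Delta.
\]
The same argument applies with $x_i$ and $y_i$ exchanged, which proves \eqref{swap}.

Put $d_0:=(1-h+5\zeta h)r$, $d:=(1-h+6\zeta h)r$ and $D:=2hr$. We now choose $m\leq n$ and a point $x'_m$ such that
\begin{equation}\label{start}
\norm{x'_m}\leq hr,\qquad\norm{x_m-x'_m}\leq d_0,\qquad c_i\leq s\quad(m\leq i<n).
\end{equation}

\emph{Case 1: $c_i\leq s$ for all $i<n$.} Take $m:=0$ and $x'_0:=hx_0$.

\emph{Case 2: there is a last index $j<n$ with $c_j>s$.} Take $m:=j+1$ and $x'_m:=\J_t(hy_j)$, where $t:=2s/\zeta$. Then $\norm{x'_m}\leq hr$. By Lemma~\ref{basic}$(ii)$ and \eqref{swap},
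\[
(c_j+t)\norm{y_j-x'_m}\leq t\norm{x_j-x'_m}+c_j(1-h)r\leq t\bigl(\norm{y_j-x'_m}+\Delta\bigr)+c_j(1-h)r.
\]
Therefore $\norm{y_j-x'_m}\leq(1-h)r+t\Delta/c_j\leq(1-h+4\zeta h)r$. By \eqref{swap} again, $\norm{x_j-x'_m}\leq d_0$. Since $x_m$ lies between $x_j$ and $y_j$, we obtain \eqref{start}. In this case, moreover, $b:=(hy_j-x'_m)/t$ belongs to $Tx'_m$ and $\norm b\leq2hr/t=\zeta D/(2s)$.

In both cases let $(x'_i)_{m\leq i\leq n}$ be the orbit starting at $x'_m$ with the parameters of $(x_i)_{m\leq i\leq n}$. Its points, and their images under all resolvents, have norm at most $hr$. Their distance to $x_m$ is thus at most $(1+h)r\leq d+D$. For $m\leq i<n$ we have $\norm{y_i-y'_i}\leq\norm{x_i-x'_i}\leq d_0$, and \eqref{swap} gives $\norm{y_i-x'_i}\leq d_0+\Delta\leq d$. Hence $\norm{y_i-x'_{i+1}}\leq d$.

Lemma~\ref{comparison} now applies to these two orbits, through $(a)$ in Case~1 and through $(b)$ in Case~2. With $v:=x'_n$ it gives $\norm{x_n-\J_sv}\leq d+8\zeta hr$, as required.
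\end{proof}

\subsection{Projection argument}\label{projection}

The resolvent curve will take the place of the metric projection. The quantitative forms of Theorem~\ref{reich} in \cite{KS,Sip} assume uniform convexity, so we prove the auxiliary statement that we need. The argument is a finite rendering of the classical one, based on asymptotic centres and normal structure (compare \cite{Rei} and \cite[Section~3]{KS}). In this subsection put
\[
\sigma:=\tau(1/4)/8,\qquad G:=\lceil8/\sigma\rceil,\qquad m:=\lceil G/\tau(1/G)\rceil,\qquad K:=G^m.
\]

\begin{lemma}\label{geom}
Let $y_0,\dots,y_K\in X$ have mutual distances at most $d$. There are indices $a_1\leq\dots\leq a_m<b_m\leq\dots\leq b_1$ such that the means $w':=\frac1m\sum_{j=1}^my_{a_j}$ and $w'':=\frac1m\sum_{j=1}^my_{b_j}$ satisfy
\[
\norm{w'-w''}+\frac1m\sum_{j=1}^m\norm{w'-y_{b_j}}\leq(1-\sigma)d.
\]
\end{lemma}

\begin{proof}
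We may assume $d=1$. Starting from $[a_0,b_0]:=[0,K]$, we choose nested intervals $[a_j,b_j]$ of length $G^{m-j}$. Write $Y_j:=\frac1m\sum_{i=1}^j(y_{a_i}-y_{b_i})$. For $j<m$, take a norming functional $g$ of $Y_j$ and divide $[a_j,b_j]$ into $G$ equal intervals $[a,b]$. The numbers $g(y_a-y_b)$ add up to $g(y_{a_j}-y_{b_j})\leq1$, so one of them is at most $1/G$. Let $[a_{j+1},b_{j+1}]$ be the corresponding interval.

The increment $v:=Y_{j+1}-Y_j$ satisfies $\norm v\leq1/m$ and $g(v)\leq1/(Gm)$. If $\norm{Y_j}<1/G$, then $\norm{Y_{j+1}}\leq2/G$. Otherwise \eqref{S1} applies and gives
\[
\norm{Y_{j+1}}\leq2\norm{Y_j}+\frac{\norm v}G-g(Y_j-v)\leq\norm{Y_j}+\frac2{Gm}.
\]
It follows that $\norm{w'-w''}=\norm{Y_m}\leq4/G\leq\sigma/2$.

The vectors $v_j:=y_{b_j}-w''$ have mean zero, and their norms and mutual distances are at most $1$. With $h:=\tau(1/4)=8\sigma$, inequality \eqref{S2} gives
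\[
\norm{(1+h)v_i-v_j}+\norm{(1-h)v_i-v_j}\leq2+h/4.
\]
The average of the first term over $j$ is at least $(1+h)\norm{v_i}$. The average of the second over $i$ is at least $\norm{v_j}$. Hence
\[
\frac1m\sum_{j=1}^m\norm{v_j}\leq\frac{2+h/4}{2+h}\leq1-\frac h4=1-2\sigma.
\]
The quantity in the statement is therefore at most $2\norm{w'-w''}+1-2\sigma\leq1-\sigma$.
\end{proof}

\begin{proposition}\label{curve}
For $\alpha\in(0,1]$ put $\xi:=\alpha\tau(\alpha)$, $l:=\lceil2/(\sigma\xi\alpha)\rceil$ and
\[
\nu=\nu(\alpha):=\frac{\xi\alpha}{6l},\qquad R=R(\alpha):=2\bigl(2(3K)^l\bigr)^l.
\]
Let $B$ be a convex set of diameter at most $1$ that is invariant under all resolvents, and let $u\in B$. If $t_0,\dots,t_R>0$ satisfy $t_i\leq\nu t_{i+1}$ for $i<R$, then $\norm{\J_{t_i}u-\J_{t_j}u}\leq8\alpha$ for some $i<j\leq R$.
\end{proposition}

\begin{proof}
Write $A_i:=\J_{t_i}$ and $u_i:=A_iu$. For $w\in B$, the set $T(A_jw)$ contains a vector of norm at most $1/t_j$. By Lemma~\ref{basic}$(i)$,
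\begin{equation}\label{lac}
\norm{A_iv-A_jw}\leq\norm{v-A_jw}+\nu\qquad(i<j,\ v,w\in B).
\end{equation}

\emph{Step 1.} Let $n\geq1$, let $I$ be a set of at least $3Kn$ indices, and let $w\in B$ satisfy $\norm{w-u_j}\leq r$ and $\norm{w-A_jw}\leq d$ for $j\in I$. We find $w'\in B$ and $I'\subseteq I$ with $|I'|\geq n$ such that
\begin{equation}\label{step1}
\norm{w'-u_j}\leq r+\nu,\qquad\norm{w'-A_jw'}\leq(1-\sigma)d+2\nu\qquad(j\in I').
\end{equation}
Choose $i_0<\dots<i_K$ in $I$ with at least $n$ elements of $I$ strictly between any two consecutive ones. By \eqref{lac}, the points $y_a:=A_{i_a}w$ have mutual distances at most $d+\nu$. Apply Lemma~\ref{geom} to them, and let $I':=\{j\in I:i_{a_m}<j<i_{b_m}\}$.

Let $j\in I'$. The point $w'$ is a mean of points $A_iw$ with $i<j$, so \eqref{lac} gives the first inequality in \eqref{step1}. The point $w''$ is a mean of points $A_iw$ with $i>j$, so \eqref{lac} also gives
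\[
\norm{w'-A_jw'}\leq\norm{w'-w''}+\frac1m\sum_{i=1}^m\norm{w'-y_{b_i}}+\nu\leq(1-\sigma)(d+\nu)+\nu.
\]
This proves \eqref{step1}.

\emph{Step 2.} Let $n\geq1$ and $|I|\geq2(3K)^ln$, and suppose that the points $u_j$, $j\in I$, lie within $3\alpha+\beta$ of a point of $B$, where $\beta\geq0$. We show that $n$ of them lie within $3\alpha+\beta/(1+\xi)$ of a point of $B$.

Apply Step~1 $l$ times, starting with $d=1$. We obtain $w'\in B$ and $I'\subseteq I$ with $|I'|\geq2n$. Let $j^*:=\max I'$ and $v:=A_{j^*}w'$. Since $(1-\sigma)^l\leq1/(\sigma l)\leq\xi\alpha/2$, every $j\in I'$ satisfies
\[
\norm{v-u_j}\leq3\alpha+\beta+(1-\sigma)^l+3l\nu\leq3\alpha+\beta+\xi\alpha.
\]
Put $v':=(v+\xi u)/(1+\xi)\in B$ and let $j\in I'\setminus\{j^*\}$. If $\norm{v-u_j}<\alpha$, then $\norm{v'-u_j}\leq\alpha+\xi\leq2\alpha$. Suppose that $\norm{v-u_j}\geq\alpha$. Applying \eqref{accr} to $v$ and $u_j$ with the parameter $\xi t_j$, we get
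\[
\norm{v-u_j}\leq\norm{v-u_j-\xi(u-u_j)}+\xi\nu.
\]
Since $\norm{\xi(u-u_j)}\leq\tau(\alpha)\norm{v-u_j}$, inequality \eqref{S1} yields
\[
(1+\xi)\norm{v'-u_j}=\norm{v-u_j+\xi(u-u_j)}\leq\norm{v-u_j}+\xi\alpha+\xi\nu\leq3\alpha(1+\xi)+\beta.
\]
This completes Step~2.

Start with all indices, the centre $u$ and $\beta=1$, and apply Step~2 $l$ times. At least two indices remain, and the corresponding points lie in a ball of radius $3\alpha+(1+\xi)^{-l}\leq4\alpha$.
\end{proof}

\section{Quantitative analysis}\label{quant}

We assume given nondecreasing functions $L,\ell,E,\mathcal C:\N\to\N$ such that
\begin{enumerate}[($Q_1$)]
\item $\forall k\in\N\ \bigl(\sum_{i<L(k)}\lambda_i\geq k\bigr)$.
\item $\forall k\in\N\,\forall m\geq\ell(k)\,\forall n>m\ \Bigl(\sum_{i=m}^{n-1}\lambda_i\leq\frac1{k+1}\bigl(1+\sum_{i=m}^{n-1}\kappa_i\bigr)\Bigr)$.
\item $\forall k\in\N\,\forall n\geq E(k)\ \bigl(\bar e_n\leq\frac1{k+1}\bigr)$.
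\item $\forall n\in\N\ \bigl(c_n\leq\mathcal C(n)\bigr)$.
\end{enumerate}
Such functions exist exactly when $(C_1)$--$(C_3)$ hold. In particular, $(Q_4)$ places no restriction on $(c_n)$. In the next two subsections $X$ is uniformly smooth with modulus $\tau$.

\subsection{A conditional rate of convergence}

\begin{notation}\label{constants}
For $\varepsilon\in(0,1]$ and $s>0$ put
\[
\zeta:=\frac{\varepsilon\tau(\varepsilon)}{30},\qquad h:=\tau(\zeta^2),\qquad\mu:=\frac{\varepsilon\zeta^2h}8,\qquad\eta:=\frac{\mu^2}6,\qquad M:=1+\frac{s^2}{\zeta^2},
\]
\[
\rho(\varepsilon):=\frac{\varepsilon^2\tau(\varepsilon)h}2,\qquad\Theta(\varepsilon,s):=L\left(\ell\left(\left\lceil\frac{M+2}\eta\right\rceil\right)+\left\lceil\ln\frac2\varepsilon\right\rceil\right).
\]
\end{notation}

In this subsection $(x_n)$ is generated by \eqref{PPA} with $e_n=0$, and we assume the additional condition
\begin{equation}\tag{$Q_p$}\label{Qp}
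p\in S,\qquad\norm{u-p}\leq1,\qquad\norm{x_0-p}\leq1,\qquad\norm{\J_su-p}\leq\rho(\varepsilon).
\end{equation}
Since $\rho(\varepsilon)$ does not depend on $s$, Proposition~\ref{curve} will allow us to remove this condition. Write $r_n:=\norm{x_n-p}$. By induction $r_n\leq1$, and
\begin{equation}\label{loss}
r_{i+1}\leq r_i+\lambda_i-\delta_i\bigl(r_i-\norm{\J_{c_i}x_i-p}\bigr)\leq r_i+\lambda_i.
\end{equation}

\begin{lemma}\label{block}
Assume \eqref{Qp}. Let $m<n$ satisfy
\[
\sum_{i=m}^{n-1}\kappa_i\geq M,\qquad\sum_{i=m}^{n-1}\lambda_i\leq\eta,\qquad r_m\geq\varepsilon,\qquad r_n\geq r_m-2\eta.
\]
Then $r_n\leq(1-\lambda_{n-1})r_{n-1}+4\varepsilon\lambda_{n-1}$.
\end{lemma}

\begin{proof}
Translate so that $p=0$. Put $r:=r_m$ and let $g$ be a norming functional of $x_n$. Since $r_n=g(x_n)\leq(1-\lambda_{n-1})r_{n-1}+\lambda_{n-1}g(u)$, it suffices to prove $g(u)\leq4\varepsilon$.

Let $I$ be the set of those $i\in[m,n-1]$ with $\norm{\J_{c_i}x_i}<r-\mu$. By \eqref{loss}, $r_i\geq r_n-\eta\geq r-3\eta$ for $m\leq i\leq n$. Hence $r_i-\norm{\J_{c_i}x_i}\geq\mu-3\eta\geq\mu/2$ for $i\in I$. Summing \eqref{loss} gives $\frac\mu2\sum_{i\in I}\delta_i\leq3\eta$, that is,
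\[
\sum_{i\in I}\delta_i\leq\mu.
\]
We now discard the anchor and the steps in $I$. Let $\tilde x_m:=x_m$ and
\[
\tilde x_{i+1}:=\begin{cases}\tilde x_i,&i\in I,\\(1-\delta_i)\tilde x_i+\delta_i\J_{c_i}\tilde x_i,&i\notin I.\end{cases}
\]
We have $x_{i+1}=(1-\delta_i)x_i+\delta_i\J_{c_i}x_i+\lambda_i(u-x_i)$. So step $i$ increases $\norm{x_i-\tilde x_i}$ by at most $2\lambda_i$ if $i\notin I$, and by at most $2\lambda_i+2\delta_i$ if $i\in I$. Thus $\norm{x_i-\tilde x_i}\leq2\eta+2\mu\leq3\mu$ for $m\leq i\leq n$. For the indices of the block outside $I$ it follows that
\[
\norm{\J_{c_i}\tilde x_i}\geq r-4\mu\geq\Bigl(1-\frac{\zeta^2h}2\Bigr)r,\qquad\sum_{i\notin I}\delta_ic_i^2\geq M-\mu\geq(s/\zeta)^2.
\]
Apply Lemma~\ref{sphere} to the orbit formed by these steps. We obtain $v$ with $\norm v\leq hr$ such that $w:=\J_sv$ satisfies $\norm w\leq hr$ and $\norm{\tilde x_n-w}\leq(1-h+14\zeta h)r$. As $2\eta+3\mu\leq4\mu\leq\zeta hr$, we get
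\begin{equation}\label{gw}
\norm w\geq g(w)\geq r_n-\norm{x_n-w}\geq r-2\eta-3\mu-(1-h+14\zeta h)r\geq(1-15\zeta)hr.
\end{equation}

Put $\xi:=\tau(\varepsilon)hr\in(0,1]$. Inequality \eqref{accr} for $w$ and $\J_su$, with the parameter $\xi s$, gives
\[
\norm{w-\J_su}\leq\norm{w-\xi u-(1-\xi)\J_su+\xi(v-w)}.
\]
Hence $\norm{w-\xi u}\geq\norm w-2\rho(\varepsilon)-2\xi h$. Also $\norm{w+\xi u}\geq g(w)+\xi g(u)$. On the other hand, \eqref{S2} gives $\norm{w+\xi u}+\norm{w-\xi u}\leq2hr+\varepsilon\xi$. Combining these three inequalities with \eqref{gw}, we find
\[
\xi g(u)\leq\varepsilon\xi+30\zeta hr+2\rho(\varepsilon)+2\xi h.
\]
Here $30\zeta hr=\varepsilon\xi$. Moreover $2\rho(\varepsilon)\leq\varepsilon\xi$ because $r\geq\varepsilon$, and $2h\leq2\zeta^2\leq\varepsilon$. Therefore $g(u)\leq4\varepsilon$.
\end{proof}

\begin{proposition}\label{rate}
Assume $(Q_1)$, $(Q_2)$ and \eqref{Qp}. Then $\norm{x_n-p}\leq5\varepsilon$ for all $n\geq\Theta(\varepsilon,s)$.
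\end{proposition}

\begin{proof}
Let $n_0:=\ell(\lceil(M+2)/\eta\rceil)$. By $(Q_2)$, every block of indices that starts at or after $n_0$ and has $\sum\kappa_i\leq M+1$ has $\sum\lambda_i\leq\eta$. Put $W_n:=\prod_{i=n_0}^{n-1}(1-\lambda_i)$. We prove by strong induction that
\begin{equation}\label{ind}
r_n\leq4\varepsilon+2W_n\qquad(n\geq n_0).
\end{equation}
If $\sum_{i=n_0}^{n-1}\kappa_i<M$, then $W_n\geq1-\eta\geq\frac12$, and \eqref{ind} follows from $r_n\leq1$. Otherwise take the largest $m\geq n_0$ with $\sum_{i=m}^{n-1}\kappa_i\geq M$. This sum is at most $M+1$, so $\sum_{i=m}^{n-1}\lambda_i\leq\eta$. There are three cases.
\begin{itemize}
\item If $r_m<\varepsilon$, then \eqref{loss} gives $r_n\leq\varepsilon+\eta\leq4\varepsilon$.
\item If $r_n<r_m-2\eta$, then $r_n\leq4\varepsilon+2(W_m-\eta)\leq4\varepsilon+2W_n$.
\item In the remaining case, \eqref{ind} follows from Lemma~\ref{block} and the induction hypothesis for $n-1$.
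\end{itemize}
Finally, let $n\geq\Theta(\varepsilon,s)$. By $(Q_1)$ and $\lambda_i\leq1$, we have $n\geq n_0$ and $\sum_{i=n_0}^{n-1}\lambda_i\geq\ln(2/\varepsilon)$. Hence $2W_n\leq\varepsilon$.
\end{proof}

\subsection{Metastability of the \texorpdfstring{$\mPPA$}{mPPA}}

\begin{theorem}\label{main}
Let $X$ be a uniformly smooth Banach space with modulus $\tau$, let $T$ be $m$-accretive, and let $(z_n)$ be generated by \eqref{PPA}. Assume $(Q_1)$--$(Q_4)$. Let $N\in\N\setminus\{0\}$ satisfy $N\geq\max\{\norm{u-\bar z},\norm{z_0-\bar z}\}$ for some $\bar z\in S$. Then $(z_n)$ converges strongly to $u_\infty$, and
\[
\forall k\in\N\,\forall f:\N\to\N\,\exists n\leq\phi(k,f)\,\forall i,j\in[n,n+f(n)]\left(\norm{z_i-z_j}\leq\frac1{k+1}\ \wedge\ \norm{\J_1z_i-z_i}\leq\frac1{k+1}\right),
\]
where $\phi$ is defined as follows. With $\rho,\Theta$ from Notation~\ref{constants} and $\nu,R$ from Proposition~\ref{curve}, put
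\[
\varepsilon:=\frac1{30N(k+1)},\qquad\alpha:=\frac{\rho(\varepsilon)}9,\qquad\Psi(t):=\max\{\Theta(\varepsilon,t),E(15(k+1))\},
\]
\[
t_0:=1,\qquad m_i:=\Psi(t_i)+f(\Psi(t_i)),\qquad t_{i+1}:=\left\lceil\max\left\{\frac{t_i}{\nu(\alpha)},\frac{m_i\,\mathcal C(m_i)}\varepsilon\right\}\right\rceil,
\]
and $\phi(k,f):=\Psi(t_{R(\alpha)})$.
\end{theorem}

\begin{proof}
Rescale by the factor $1/(2N)$. The closed ball $B$ of radius $\frac12$ around $\bar z$ then contains $u$ and $z_0$, has diameter $1$, and is invariant under the resolvents. The required accuracy becomes $15\varepsilon$, and $\bar e_n\leq\varepsilon$ for $n\geq E(15(k+1))$.

By Proposition~\ref{curve} there are $i<j\leq R(\alpha)$ with $\norm{\J_{t_i}u-\J_{t_j}u}\leq8\alpha$. Put
\[
s:=t_i,\qquad p:=\J_{t_j}u\in B,\qquad a:=(u-p)/t_j\in Tp.
\]
Then $\norm a\leq1/t_{i+1}\leq\nu(\alpha)/s$. The operator $T'x:=Tx-a$ is $m$-accretive and has $p$ as a zero. Its resolvents are $\J'_cx=\J_c(x+ca)$, so $\norm{\J'_cx-\J_cx}\leq c\norm a$. In particular,
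\[
\norm{\J'_su-p}\leq8\alpha+\nu(\alpha)\leq\rho(\varepsilon).
\]
Let $(x_n)$ be generated by \eqref{PPA} for $T'$, with $x_0=z_0$ and without errors. Condition \eqref{Qp} holds for $T'$, so Proposition~\ref{rate} gives $\norm{x_n-p}\leq5\varepsilon$ for $n\geq\Psi(t_i)$. Furthermore,
\[
\norm{z_{n+1}-x_{n+1}}\leq(1-\lambda_n)\norm{z_n-x_n}+\norm{e_n}+c_n\norm a.
\]
For $n\in[\Psi(t_i),m_i]$ this yields $\norm{z_n-x_n}\leq\bar e_n+m_i\mathcal C(m_i)/t_{i+1}\leq2\varepsilon$, and hence $\norm{z_n-p}\leq7\varepsilon$.

Any two terms with indices in this interval are thus at distance at most $14\varepsilon$. By Lemma~\ref{basic}$(i)$, each of them also satisfies $\norm{\J_1z_n-z_n}\leq2\norm{z_n-p}+\norm a\leq15\varepsilon$, because $\norm a\leq\nu(\alpha)\leq\varepsilon$. Since $\Psi$ is nondecreasing, $\Psi(t_i)\leq\phi(k,f)$. This proves the quantitative assertion.

To identify the limit, take $p:=u_\infty\in S\cap B$. By Theorem~\ref{reich}, for every $\varepsilon\in(0,1]$ there is $s$ such that \eqref{Qp} holds for $T$ itself. By Proposition~\ref{rate}, the iteration for $T$ that starts at $z_0$ and has no errors converges to $u_\infty$. Its $n$-th term is within $\bar e_n$ of $z_n$, so $z_n\to u_\infty$.
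\end{proof}

\begin{remark}
Theorem~\ref{DP} is recovered as follows. Its data include positive integers $a,c$ with $\gamma_n\leq1-1/a$ and $c_n\geq1/c$, and a positive integer $N_2\geq\sum\norm{e_n}$. They also include nondecreasing $\ell_0,L_0,E_0$ with
\[
\lambda_n\leq\frac1{k+1}\quad(n\geq\ell_0(k)),\qquad\sum_{i=1}^{L_0(k)}\lambda_i\geq k,\qquad\sum_{i>E_0(k)}\norm{e_i}\leq\frac1{k+1}.
\]
For $n\geq\ell_0(2a)$ we have $\delta_n\geq1/(2a)$, and so $\kappa_n\geq1/(2ac^2)$. Hence $(Q_1)$--$(Q_3)$ hold with
\[
L(k):=L_0(k)+1,\qquad\ell(k):=\ell_0(2ac^2(k+1)),\qquad E(k):=L\bigl(E_0(2k+1)+1+\lceil\ln(2N_2(k+1))\rceil\bigr).
\]
For $(Q_3)$, split the sum defining $\bar e_n$ after the index $E_0(2k+1)$. Each part is at most $1/(2(k+1))$. In a Hilbert space one can take $\tau(\varepsilon)=\varepsilon$. We have not used $(H_5)$, a lower bound on $(\gamma_n)$, or a bound on $\norm u$.
\end{remark}

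\subsection{The hypotheses revisited}

In this subsection $e_n=0$. We first show that, if $(H_4)$ is kept, Theorem~\ref{main} covers all admissible parameters. As in Halpern's necessity argument \cite{Hal}, two trivial operators suffice.

\begin{proposition}\label{necpar}
Let $X$ be uniformly smooth and $\inf c_n>0$. The iteration \eqref{PPA} converges to $u_\infty$ for all $m$-accretive $T$ with a zero and all $u,z_0\in X$ if and only if $(C_1)$ and $(C_2)$ hold.
\end{proposition}

\begin{proof}
Sufficiency is part of Theorem~\ref{main}. For $T=0$ we have $u_\infty=u$ and $z_n-u=\prod_{i<n}(1-\lambda_i)(z_0-u)$. As $\lambda_i<1$, convergence to $u$ forces $(C_1)$.

For $T=\{0\}\times X$ all resolvents vanish, so $u_\infty=0$. Take $u\neq0$ and $z_0=0$. Then $z_n=a_nu$, where $a_n\geq0$ and $\lambda_n(1-a_n)=a_{n+1}-a_n+\delta_na_n$. Suppose that $a_i\leq\varepsilon\leq\frac12$ for all $i\geq m$. Summation gives
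\[
\sum_{i=m}^{n-1}\lambda_i\leq2\varepsilon\Bigl(1+\sum_{i=m}^{n-1}\delta_i\Bigr).
\]
Since $a_n\to0$ and $(\delta_i/\kappa_i)$ is bounded, $(C_2)$ follows.
\end{proof}

The class of spaces cannot be enlarged either, for any admissible choice of the parameters.

\begin{proposition}\label{necspace}
Let $X$ be a Banach space that is not uniformly smooth, and fix parameters satisfying $(C_1)$ and $(C_2)$. No functional $\phi$ satisfies \eqref{star} simultaneously for all $m$-accretive $T$ with $0\in S$ and all $z_0=u$ in the unit ball of $X$.
\end{proposition}

\begin{proof}
The dual of $X$ is not uniformly convex. So there are $\varepsilon\in(0,1)$ and unit functionals $g_l,g'_l$ with $\norm{g_l-g'_l}>2\varepsilon$ and $\norm{g_l+g'_l}\to2$. Put $F_l:=(g_l+g'_l)/2$ and $G_l:=(g_l-g'_l)/2$. Then $|F_l(x)|+|G_l(x)|\leq\norm x$. Choose unit vectors $v_l$ with $F_l(v_l)\to1$, which forces $G_l(v_l)\to0$. Choose $u_l$ in the unit ball with $G_l(u_l)=\varepsilon$. After passing to a subsequence, $F_l(u_l)$ tends to some $a_0$.

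Let $H:\R\to\R$ be a $1$-Lipschitz function with $H(0)=0$, to be specified below. The map
\[
U_lx:=\bigl(F_l(x)+H(G_l(x))\bigr)v_l
\]
is nonexpansive and fixes $0$. Thus $T_l:=I-U_l$ is $m$-accretive and has the zero $0$. Let $(z^l_n)$ be generated by \eqref{PPA} for $T_l$, with anchor and initial point $u_l$. All its terms lie in the unit ball.

The point $y=\J_cx$ solves $(1+c)y=x+cU_ly$. For fixed $c$, and uniformly for $\norm x\leq1$, it follows that as $l\to\infty$
\[
G_l(y)=\frac{G_l(x)}{1+c}+o(1),\qquad F_l(y)=F_l(x)+cH(G_l(y))+o(1).
\]
By induction on $n$, the pair $(F_l(z^l_n),G_l(z^l_n))$ tends to a limit $(a_n,d_n)$. Here $d_0=\varepsilon$ and, with $b_n:=d_n/(1+c_n)$,
\[
d_{n+1}=\lambda_n\varepsilon+(1-\lambda_n)d_n-\delta_nc_nb_n,\qquad a_{n+1}=\lambda_na_0+(1-\lambda_n)a_n+\delta_nc_nH(b_n).
\]
Writing $\omega_{i,n}:=\delta_ic_i\prod_{i<j<n}(1-\lambda_j)$, we obtain
\begin{equation}\label{weights}
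\varepsilon-d_n=\sum_{i<n}\omega_{i,n}b_i,\qquad a_n-a_0=\sum_{i<n}\omega_{i,n}H(b_i).
\end{equation}
The numbers $d_n$ do not depend on $H$. They lie in $(0,\varepsilon]$ and satisfy $d_{n+1}\leq(1-\kappa_n/2)d_n+\lambda_n$. Conditions $(C_1)$ and $(C_2)$ imply $\sum\kappa_n=\infty$. Given $M>0$, apply the last inequality along a block ending at $n-1$ with $M\leq\sum\kappa_i\leq M+1$. By $(C_2)$ we get $\limsup d_n\leq e^{-M/2}$. Hence $d_n\to0$ and $b_n\to0$. By $(C_1)$, also $\omega_{i,n}\to0$ as $n\to\infty$, for each $i$.

We now choose indices $m_0<m_1<\cdots$ and intervals $I_j=[\beta'_j,\beta_j]\subset(0,\infty)$, with $\beta_0=1$ and $\beta_{j+1}=\beta'_j/2$, such that
\begin{equation}\label{mass}
\sum_{i<m_j,\ b_i\in I_j}\omega_{i,m_j}b_i\geq\frac{9\varepsilon}{10}.
\end{equation}
Given $\beta_j$, only finitely many $b_i$ exceed it, and their weights tend to zero. By \eqref{weights}, any sufficiently large $m_j$ therefore works, with $\beta'_j:=\min\{\beta_j,b_0,\dots,b_{m_j-1}\}$.

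Let $H$ be the distance to the set $\{0\}\cup I_0\cup I_2\cup I_4\cup\cdots$. Then $0\leq H(b)\leq b$ for $b\geq0$. Moreover $H$ vanishes on $I_j$ for even $j$, and $H(b)\geq b/2$ on $I_j$ for odd $j$. By \eqref{weights} and \eqref{mass}, $a_{m_j}-a_0$ is at most $\varepsilon/10$ for even $j$ and at least $9\varepsilon/20$ for odd $j$. Hence $|a_{m_{j+1}}-a_{m_j}|>\varepsilon/3$ for all $j$.

Take $k$ with $1/(k+1)\leq\varepsilon/3$ and put $f(n):=m_{n+1}$, so that $m_n,m_{n+1}\in[n,n+f(n)]$. For any given $\Phi\in\N$, a sufficiently large $l$ satisfies
\[
\norm{z^l_{m_{n+1}}-z^l_{m_n}}\geq\bigl|F_l(z^l_{m_{n+1}}-z^l_{m_n})\bigr|>\frac1{k+1}\qquad\text{for all }n\leq\Phi.
\]
So no number $\Phi$ can serve as $\phi(k,f)$.
\end{proof}

\section{Final considerations}\label{final}

The bound in Theorem~\ref{main} depends on the space only through $\tau$, and on $T$, $u$ and $z_0$ only through $N$. It is primitive recursive in $f,\tau,L,\ell,E$ and $\mathcal C$, and it evaluates $f$ at no more than $R(\alpha)$ points. We have not tried to minimize this number. In a Hilbert space one has
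\[
\norm{\J_tu-\J_su}^2\leq\norm{u-\J_tu}^2-\norm{u-\J_su}^2\qquad(s<t),
\]
an inequality whose counterpart for nonexpansive maps underlies \cite[Theorem~4.2]{Koh11}. Proposition~\ref{curve} then holds with $R=\lceil(8\alpha)^{-2}\rceil$, and the number of evaluations becomes polynomial in $N(k+1)$.

When $\inf c_n=0$ we do not claim that $(C_2)$ is necessary. However, the sufficient condition $\lambda_n=o(\kappa_n)$ cannot be relaxed to $\lambda_n\leq\kappa_n$, even in the Euclidean plane. The following example uses resonance with a rotation, as does the continuous-time counterexample in \cite{CPS}.

Let $X=\mathbb C$, $Tz=\mathrm iz$, $u=z_0=1$, $\gamma_n=0$, $e_n=0$ and $c_n=(n+1)^{-1/2}$. The angles $\vartheta_n:=\sum_{j<n}\arctan c_j$ have the form $2\sqrt n+\mathrm{const}+o(1)$, so they are equidistributed modulo $2\pi$. Put $\lambda_n:=c_n^2/2$ if $\cos\vartheta_{n+1}\geq\frac12$, and $\lambda_n:=0$ otherwise. Then $\lambda_n\leq\kappa_n$. The set $A:=\{n:\lambda_n>0\}$ has density $\frac13$, so $(C_1)$ holds. The numbers $\xi_n:=\operatorname{Re}(z_ne^{\mathrm i\vartheta_n})$ are nonnegative and satisfy
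\[
\xi_{n+1}=\lambda_n\cos\vartheta_{n+1}+\frac{1-\lambda_n}{\sqrt{1+c_n^2}}\,\xi_n\geq\frac{\lambda_n}2+\frac n{n+1}\,\xi_n.
\]
Hence $n\xi_n\geq\frac14|A\cap[0,n-1]|$, and $\liminf\xi_n\geq\frac1{12}$. Because the angles are equidistributed, this is impossible for a convergent sequence $(z_n)$.

Finally, the proof of \eqref{swap} uses smoothness uniformly over all directions $v$. It therefore does not extend as it stands to norms that are only uniformly G\^ateaux differentiable, which \cite{AT} allows in the presence of uniform convexity. We leave open whether $(C_1)$--$(C_3)$ imply convergence for such norms whenever the resolvent curve converges.

\end{document}
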